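\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{What Noisy Rewards Withhold in Collaborative Machine Learning:\\ Optimal Denoising and a Defense}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the collaborative learning framework of Vijayan and Low, an arbiter rewards each agent with the collaborative model plus fresh noise, uniform on a ball whose radius decreases with the agent's weight. We ask how much of the model this withholds from an agent that keeps its past rewards. Such an agent must track the moving center of a ball whose radius is unknown and also moving. We determine the minimax squared error up to constants, for every dimension $d$, number of rounds, model speed $\delta$ and radius speed $\rho$. In steady state it is $\min\{1,\delta^{2/3},\sqrt d\,\delta+(d\rho\delta^2)^{1/3}\}$. With the framework's step sizes for $T$ rounds, this is $\min\{T^{-2/5},d^{1/3}T^{-8/15}\}$, so every agent inherits the arbiter's convergence rate whatever it contributes. In fixed dimension the rate is polynomially faster than those of local averaging and of boundary estimation. An online filter attains it with $O(d)$ work per round, even when the model and radius react to past noise. On the arbiter side, we construct temporally correlated noise with the same distribution in each round. Against it, in high dimension and in the worst case over model paths, no filter does appreciably better than the smallest recent noise level.
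\end{abstract}

\section{Introduction}

Collaborative machine learning (CML) lets several agents train one model on their pooled data. When agents are self-interested, they need a reason to contribute. A common approach is to pay them in model quality, so that smaller contributors receive worse models.

\citet{vl24} bring this approach online. In each round, their arbiter updates a collaborative model and, on a faster timescale, a weight for each agent. It then sends each agent the model plus mean-zero noise drawn uniformly from a ball. A distortion function converts the agent's weight into the radius of that ball. The scheme is attractive because one training run serves all agents.

However, an agent receives a long sequence of rewards, and the model behind them changes slowly. The incentive therefore depends on the error that remains after the agent has made the best use of the whole sequence. How large is this error?

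Two standard estimators give a first answer. Suppose the model moves by at most $\delta$ per round and the radius by at most $\rho$. Averaging recent rewards gives squared error $O(\delta^{2/3})$. In one dimension, the agent can instead locate the two endpoints of the noise interval, which move at speed $\delta+\rho$, and obtain squared error $O(\delta+\rho)$. The framework has $\delta\asymp T^{-3/5}$ and $\rho\asymp T^{-2/5}$, so both bounds equal $T^{-2/5}$. This suggests that the moving weights cancel any benefit from the sharp boundary of the ball.

We show that they cancel only part of it, and that the true order in fixed dimension is $T^{-8/15}$. The agent does not need to estimate the radius accurately. If it discards all rewards within some distance of its current estimate, the expected residual still points exactly at the model, whatever that distance is. A wrong threshold changes the strength of the correction but not its direction. Conversely, a radius moving at speed $\rho$ can blur the boundary over a width of order $\sqrt{\rho/d}$, and this limits every estimator.

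\medskip\noindent\textbf{Related work}\\
Noise-based model rewards go back to \citet{sim20}, and \citet{wu24} study rewards given during training. \citet{vl24} prove convergence for the agents' policies and the arbiter's model, but do not study what the rewards reveal.

The rate $\delta^{2/3}$ is classical for tracking under bounded-variance noise; see \citet{cutler23}, and \citet{khod26} for recent work on drifting fixed points. Scalar regression with sharply bounded errors admits faster rates \citep{mw10,jmr14}, governed by the smoothness of the boundary curves. These results do not exploit a center that moves more slowly than the boundary. For a fixed vector observed through linear measurements with uniform noise of known width, squared error $O(t^{-2})$ is achievable from $t$ measurements \citep{rg01,powell10,pw16}. Our filter for announced radii applies the recursive projection idea of \citet{rg01} to balls. \citet{cs26} treat uniform errors smoothed by Gaussian noise in linear regression. Our bounds show that a moving radius has a similar effect.

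Correlating releases to prevent averaging is an established idea in privacy \citep{khp16,andersson25} and in defenses against model stealing \citep{wyd25}. The lossless releases of \citet{andersson25} concern a fixed secret and noise laws ordered by convolution. Here the secret moves, and uniform laws on balls of nearby radii are not so ordered.

Our contributions are as follows. (i) Minimax rate: we find the error for hidden radii in all regimes of dimension, time and the two speeds, with no logarithmic gaps. To our knowledge, the dependence on $\rho$ is new even for $d=1$. (ii) Announced radii: we show that a projection filter with no parameters is optimal when the agent is told its radius. (iii) Consequence for CML: we obtain matching upper and lower bounds for the arbiter of \citet{vl24} itself. (iv) Defense: we keep the law of each reward unchanged while making filtering nearly useless in the worst case.

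\section{Preliminaries}

Let $\B$ be the unit ball of $\R^d$, and let $z_+=\max\{z,0\}$. We recall the parts of the arbiter \citep[Algorithm 2]{vl24} that we need. There are $n\ge2$ agents, and agent $i$ has weight $h_\omega(i)=e^{\omega(i)}/\sum_je^{\omega(j)}$. Starting from $\theta_{t,0}=\theta_t$, the arbiter takes $n_b$ steps of size $\alpha$ to reach $\theta_{t,n_b}=\theta_{t+1}$. Each step uses the $h_{\omega_t}$-weighted average of the agents' mini-batch gradients of a loss $l_\theta$. It then sets
\begin{equation}\label{eq:omega}
\omega_{t+1}=(1-\beta\lambda_\omega)\omega_t-\beta\widehat m_t,\qquad \omega_0=0,
\end{equation}
where $\lambda_\omega\in(0,1/2]$ and $\widehat m_t(i)$ is the average of an evaluation function $m_{\theta_{t+1}}$ over validation data from agent $i$. For $T$ rounds, the step sizes are $\alpha=T^{-3/5}$ and $\beta=T^{-2/5}$.

Fix an agent $i$. Its reward in round $t\ge1$ is
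\begin{equation}\label{eq:reward}
Y_t=\theta_t+r_t\xi_t,
\end{equation}
where $\xi_t$ is a fresh uniform sample from $\B$ and $r_t=1-g(h_{\omega_t}(i))$. The distortion function $g$ is non-decreasing with $g(0)=0$ and $g(1)=1$.

\begin{assumption}\label{as:cml}
There are $L_l,M_m>0$ with $\|\nabla_\theta l_\theta\|\le L_l$ and $|m_\theta|\le M_m$ everywhere. The function $g$ is continuously differentiable on $[0,1]$, with $0<g'\le L_g$ on $(0,1)$.
\end{assumption}

The first two bounds are assumed by \citet{vl24}, and all the distortion functions they list satisfy the last condition. We study \eqref{eq:reward} under the following more general condition, with $r_-\in(0,1/2]$ fixed.

\begin{assumption}\label{as:path}
There is a filtration $(\F_t)$ such that $(\theta_t,r_t)$ is $\F_{t-1}$-measurable, while $\xi_t$ is $\F_t$-measurable and independent of $\F_{t-1}$. For all $t$,
\[
\|\theta_{t+1}-\theta_t\|\le\delta,\qquad |r_{t+1}-r_t|\le\rho,\qquad r_-\le r_t\le1.
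\]
\end{assumption}

The model and radius may thus depend on all earlier rewards. This is needed because rewards influence which data the agents share next. The following lemma is proved in Appendix \ref{app:cml}.

\begin{lemma}\label{lm:cml}
Let Assumption \ref{as:cml} hold. Whatever data the agents share, Assumption \ref{as:path} holds with $\delta=n_bL_l\alpha$, $\rho=L_gM_m\beta$, and some $r_-$ depending only on $g,n,M_m,\lambda_\omega$.
\end{lemma}

Unless stated otherwise, $c,C$ and the constants implicit in $\asymp$ are positive and depend only on $r_-$. We do not optimize them.

\section{Denoising and Protecting Rewards}

\subsection{Agents}

If the agent's estimate is off by $\Delta$, its next residual has the form $\Delta+r\xi$. The next lemma describes the effect of discarding small residuals. Its proof is in Appendix \ref{app:upper}.

\begin{lemma}\label{lm:id}
Let $Z=\Delta+r\xi$, with $\xi$ uniform on $\B$, $r>0$ and $\Delta\ne0$. For every $q\ge0$,
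\begin{equation}\label{eq:id}
\E\big[Z\,\one\{\|Z\|>q\}\big]=a\Delta,\qquad a=\p\big(r^2+\|\Delta\|^2+2r\langle\xi,\Delta\rangle>q^2\big).
\end{equation}
If $q^2\le r^2+\|\Delta\|^2$, then $a\ge1/2$. Otherwise,
\begin{equation}\label{eq:a}
a\ge\frac{r\,\p(\|Z\|>q)}{4\sqrt d\,\|\Delta\|}.
\end{equation}
\end{lemma}

For $\Delta=0$ the expectation in \eqref{eq:id} vanishes by symmetry. An agent that keeps about one residual in $k$ divides their second moment by about $k$. By the lemma, it retains a constant fraction of their mean as long as $\|\Delta\|=O(1/(k\sqrt d))$. The kept residuals lie in a shell of width about $1/(dk)$, and the radius moves by $k\rho$ between two of them. For a target error $\epsilon$, these two constraints suggest $k\approx1/v(\epsilon)$, where
\begin{equation}\label{eq:v}
v(\epsilon)=\min\{1,\sqrt d\,(\epsilon+\sqrt\rho)\},\qquad N(\epsilon)=v(\epsilon)/\epsilon^2 .
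\end{equation}
Here $v(\epsilon)$ acts as the noise variance, and $N(\epsilon)$ as the number of rewards needed.

Algorithm \ref{alg:agent} sets the threshold from $k-1$ rewards and applies it to the next $k$. Its steps resemble the farthest-point steps of \citet{bc03} for enclosing balls. Fixing the threshold before a reward is seen lets us use Lemma \ref{lm:id} despite the feedback loop. The constants are
\[
c_0=\sqrt{r_-}/16,\qquad c_1=2^{-13}r_-,\qquad c_2=c_1/384,\qquad c_3=c_1c_2/4 .
\]
The output $\hat\theta_t$ is the value of $\hat\theta$ after round $t$.

\begin{algorithm}[h]
\caption{Denoise-Agent}\label{alg:agent}
\begin{algorithmic}[1]
\STATE \textbf{Initialize}: target error $\epsilon\in(0,1]$, $\hat\theta=Y_1$;
\FOR{$j=\lfloor\log_2(1/\epsilon)\rfloor,\ldots,1,0$}
\STATE $\epsilon_j=2^j\epsilon$, \ $k=\lceil c_0/v(\epsilon_j)\rceil$, \ $\gamma=c_2/N(\epsilon_j)$, \ $B_j=\lceil 8(j+1)v(\epsilon_j)^2/(c_3\epsilon_j^2)\rceil$;
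\FOR{$B_j$ blocks of $2k-1$ rounds each (indefinitely if $j=0$)}
\STATE $q=$ largest $\|Y-\hat\theta\|$ over the first $k-1$ rewards of the block ($q=0$ if $k=1$);
\STATE $G=$ first residual $Y-\hat\theta$ of norm above $q$ among the other $k$ rewards ($G=0$ if none);
\STATE $\hat\theta=$ projection of $\hat\theta+\gamma G$ onto the unit ball around the last reward of the block;
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

If the arbiter announces the weights, the agent knows $r_t$ and can use a simpler rule:
\begin{equation}\label{eq:proj}
\hat\theta_1=Y_1,\qquad \hat\theta_t=\text{projection of }\hat\theta_{t-1}\text{ onto }Y_t+r_t\B .
\end{equation}

\subsection{Arbiter}

Changing the shape of fresh noise cannot stop denoising. For any noise with conditional mean zero and second moment at most one, the average of the last $s$ rewards has root-mean-square error at most $s^{-1/2}+s\delta$. Reusing one sample $\xi$ in every round also fails. If $\theta_0$ and the radii are known, then $(Y_1-\theta_0)/r_1$ is within $\delta/r_-$ of $\xi$.

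We instead let the noise move as slowly as the model could, and confine changes of radius to separate coordinates. Let $d\ge4$ and $D=\lfloor d/2\rfloor$. Define levels $z_0=0$, $z_1=\min\{r_-^2,1/D\}$ and $z_u=u/D$ for $2\le u\le D$. For a timescale $\tau\ge1$, put
\[
w_u(r)=\sqrt{(\min\{r^2,z_u\}-z_{u-1})_+},\qquad
\psi_j(t)=\cos\!\Big(\frac\pi2\Big(\frac t\tau-j\Big)\Big)\one\Big\{\Big|\frac t\tau-j\Big|<1\Big\}.
\]
In Algorithm \ref{alg:arbiter}, each level occupies its own plane. Each coordinate of that plane oscillates slowly and receives a new random sign whenever it returns to zero.

\begin{algorithm}[h]
\caption{Protect-Arbiter (rewards for one agent)}\label{alg:arbiter}
\begin{algorithmic}[1]
\STATE \textbf{Initialize} independently: a uniformly random orthonormal family $(e_{u,0},e_{u,1})_{u=1}^D$ in $\R^d$; a number $\zeta\in[0,1]$ with $\p(\zeta\le s)=s^d$; uniform signs $\sigma_{u,j}$ for $1\le u\le D$, $j\ge0$;
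\FOR{$t=1,2,\ldots$}
\STATE Compute $\theta_t$ and $r_t$;
\STATE $\eta_t=\zeta\sum_{u=1}^Dw_u(r_t)\sum_{j\ge0}\sigma_{u,j}\psi_j(t)\,e_{u,\,j\bmod2}$;
\STATE Send $Y_t=\theta_t+\eta_t$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Minimax Analysis}

\begin{definition}[\textbf{Withheld error}]
For the rewards \eqref{eq:reward}, let
\[
\mathcal R_t(\delta,\rho)=\inf_{\hat\theta_t}\ \sup\ \E\|\hat\theta_t-\theta_t\|^2 .
\]
The infimum is over functions of $Y_1,\ldots,Y_t$, and the supremum is over processes satisfying Assumption \ref{as:path}.
\end{definition}

Proofs of the results below are in Appendix \ref{app}.

\begin{theorem}[\textbf{Agent, hidden radius}]\label{thm:hidden}
For all $d,t\ge1$ and $\delta,\rho\ge0$, we have $\mathcal R_t(\delta,\rho)\asymp\Psi_t(\delta,\rho)$, where
\[
\Psi_t(\delta,\rho)=\min\Big\{1,\ \ \frac1t+\delta^{2/3},\ \ \frac d{t^2}+\frac{\sqrt{d\rho}}t+\sqrt d\,\delta+(d\rho\delta^2)^{1/3}\Big\}.
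\]
The upper bound is attained by Algorithm \ref{alg:agent} with a suitable $\epsilon\asymp\Psi_t^{1/2}$, or by $Y_t$ when $\Psi_t\ge c$. The lower bound holds already for deterministic sequences $(\theta_s,r_s)$.
\end{theorem}

\begin{remark}
Let $t$ be large. If $\delta\le d^{-3/2}$, there are three regimes. For $\rho\le\sqrt d\,\delta$, the error is of order $\sqrt d\,\delta$, as for a constant radius. For $\sqrt d\,\delta\le\rho\le1/d$, it is of order $(d\rho\delta^2)^{1/3}$. For $\rho\ge1/d$, it is of order $\delta^{2/3}$ and averaging is optimal. If $\delta>d^{-3/2}$, averaging is optimal for every $\rho$.
\end{remark}

\begin{theorem}[\textbf{Agent, announced radius}]\label{thm:known}
Let Assumption \ref{as:path} hold, with its bounds on the radii relaxed to $0<r_t\le1$. Then the filter \eqref{eq:proj} satisfies $\E\|\hat\theta_t-\theta_t\|^2\le C\Psi_t(\delta,0)$ for all $t$. Every estimator has worst-case error at least $c\Psi_t(\delta,0)$, even when $r_s\equiv1$. Here $c$ and $C$ are absolute constants.
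\end{theorem}

\begin{corollary}[\textbf{CML}]\label{cor:cml}
Consider the arbiter of \citet{vl24} under Assumption \ref{as:cml}, and let
\[
e_T=\min\{T^{-2/5},\ d^{1/3}T^{-8/15}\}.
\]
The following hold for $T\ge T_0$. The constants $c,C,T_0$ depend only on $g,n,n_b,L_l,M_m,\lambda_\omega$.
\begin{enumerate}
\item[(a)] Whatever data are shared, each agent can use Algorithm \ref{alg:agent} to obtain $\frac1T\sum_{t=1}^T\E\|\hat\theta_t-\theta_t\|^2\le Ce_T$.
\item[(b)] Let the expected loss $J$ have $L_{l'}$-Lipschitz gradient. Let $R_1$ and $R_2$ be uniform on $\{0,\ldots,T-1\}$ and $\{0,\ldots,n_b-1\}$, independently of the run. Then
\[
\big(\E\|\nabla J(\hat\theta_{R_1+1})\|^2\big)^{1/2}\le\big(\E\|\nabla J(\theta_{R_1,R_2})\|^2\big)^{1/2}+CL_{l'}\sqrt{e_T}.
\]
\item[(c)] For $n=2$ and $n_b=L_l=M_m=1$, there are a loss and an evaluation function with the following property. For each $t\in[T/2,T]$ and each estimator used by agent 1, some data stream of agent 2 forces $\E\|\hat\theta_t-\theta_t\|^2\ge ce_T$.
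\end{enumerate}
\end{corollary}

\begin{remark}
\citet[Theorem 4.7]{vl24} bound $\E\|\nabla J(\theta_{R_1,R_2})\|^2$ by $O(T^{-2/5})$ plus a batch-size term. By (b), every agent obtains a bound of the same order. Announcing the weights would lower the withheld error further, to $\min\{T^{-2/5},\sqrt d\,T^{-3/5}\}$. The data streams in (c) vary over time, and we do not claim that they satisfy the exact-reweighting condition of \citet[Assumption 3.6]{vl24}.
\end{remark}

\begin{theorem}[\textbf{Arbiter}]\label{thm:arbiter}
Let $d\ge4$ and $\tau\delta>8$, and fix any sequence of radii in $[r_-,1]$. In Algorithm \ref{alg:arbiter}, each $\eta_t$ is uniform on $r_t\B$. Moreover, let $t\ge\tau$ and $\bar r_t=\min\{r_s: s\ge1,\ t-2\tau<s\le t\}$. For every estimator based on $Y_1,\ldots,Y_t$ and the radii, there is a deterministic path with $\theta_0=0$ and steps of length at most $\delta$ such that
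\[
\E\|\hat\theta_t-\theta_t\|^2\ge\Big(1-\frac8{\tau\delta}\Big)\frac d{d+2}\max\Big\{\bar r_t^2-\frac5d,\ \frac{r_-^2}4\Big\}.
\]
\end{theorem}

\begin{remark}
The unprocessed reward has squared error $r_t^2d/(d+2)$. So in the worst case, filtering improves on the smallest recent noise level by only $O(1/(\tau\delta)+1/d)$. In the CML framework it suffices to take $T^{3/5}\ll\tau\ll T$. Unlike our upper bounds, this theorem assumes that the radii do not react to the noise.
\end{remark}

\section{Conclusion and Future work}

We determined how much of a moving model is withheld by fresh noise on a ball of moving radius. For the arbiter of \citet{vl24}, the withheld error vanishes at least as fast as the arbiter's own convergence bound. Correlating the noise over time restores a constant worst-case error without changing the law of any single reward.

Two questions remain. The first is whether the hidden-radius rate can be attained without knowing $\delta$ and $\rho$. The second is how the agents' sharing policies evolve under correlated noise, where the weights do react to past rewards.

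\begin{thebibliography}{99}
\bibitem[Andersson et~al.(2025)]{andersson25}
Andersson, J.~D., Retschmeier, L., Nelson, B., and Pagh, R. Private lossless multiple release. arXiv:2505.22449, 2025.
\bibitem[B\u{a}doiu \& Clarkson(2003)]{bc03}
B\u{a}doiu, M. and Clarkson, K.~L. Smaller core-sets for balls. In \emph{SODA}, 2003.
\bibitem[Compton \& Schramm(2026)]{cs26}
Compton, S. and Schramm, T. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.
\bibitem[Cutler et~al.(2023)]{cutler23}
Cutler, J., Drusvyatskiy, D., and Harchaoui, Z. Stochastic optimization under distributional drift. \emph{Journal of Machine Learning Research}, 24, 2023.
\bibitem[Duchi \& Wainwright(2013)]{dw13}
Duchi, J.~C. and Wainwright, M.~J. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.
\bibitem[Gill \& Levit(1995)]{gl95}
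Gill, R.~D. and Levit, B.~Y. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.
\bibitem[Hajek(1982)]{hajek82}
Hajek, B. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability}, 14:502--525, 1982.
\bibitem[Jirak et~al.(2014)]{jmr14}
Jirak, M., Meister, A., and Rei{\ss}, M. Adaptive function estimation in nonparametric regression with one-sided errors. \emph{Annals of Statistics}, 42:1970--2002, 2014.
\bibitem[Khodadadian(2026)]{khod26}
Khodadadian, S. Stochastic tracking of drifting affine fixed points. arXiv:2610.25699, 2026.
\bibitem[Koufogiannis et~al.(2016)]{khp16}
Koufogiannis, F., Han, S., and Pappas, G.~J. Gradual release of sensitive data under differential privacy. \emph{Journal of Privacy and Confidentiality}, 7(2), 2016.
\bibitem[M\"uller \& Wefelmeyer(2010)]{mw10}
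M\"uller, U.~U. and Wefelmeyer, W. Estimation in nonparametric regression with non-regular errors. \emph{Communications in Statistics: Theory and Methods}, 39, 2010.
\bibitem[Powell(2010)]{powell10}
Powell, A.~M. Mean squared error bounds for the Rangan--Goyal soft thresholding algorithm. \emph{Applied and Computational Harmonic Analysis}, 29, 2010.
\bibitem[Powell \& Whitehouse(2016)]{pw16}
Powell, A.~M. and Whitehouse, J.~T. Error bounds for consistent reconstruction: random polytopes and coverage processes. \emph{Foundations of Computational Mathematics}, 16, 2016.
\bibitem[Rangan \& Goyal(2001)]{rg01}
Rangan, S. and Goyal, V.~K. Recursive consistent estimation with bounded noise. \emph{IEEE Transactions on Information Theory}, 47:457--464, 2001.
\bibitem[Sim et~al.(2020)]{sim20}
Sim, R.~H.~L., Zhang, Y., Chan, M.~C., and Low, B.~K.~H. Collaborative machine learning with incentive-aware model rewards. In \emph{ICML}, 2020.
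\bibitem[Vijayan \& Low(2024)]{vl24}
Vijayan, N. and Low, B.~K.~H. Self-interested agents in collaborative machine learning: an incentivized adaptive data-centric framework. arXiv:2412.06597, 2024.
\bibitem[Wang et~al.(2025)]{wyd25}
Wang, G., Yang, Y., and Ding, J. Model privacy: a unified framework for understanding model stealing attacks and defenses. arXiv:2502.15567, 2025.
\bibitem[Wu et~al.(2024)]{wu24}
Wu, Z., Amiri, M.~M., Raskar, R., and Low, B.~K.~H. Incentive-aware federated learning with training-time model rewards. In \emph{ICLR}, 2024.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Agents: upper bounds}\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lm:id}]
The function
\[
F(z)=\min\big\{0,\max\{\|z\|^2-q^2,\ \|z-\Delta\|^2-r^2\}\big\}
\]
is Lipschitz and is supported on the lens $K=q\B\cap(\Delta+r\B)$. Hence $\int\nabla F=0$. Let $H$ be the open half-space $\{z:\|z\|^2-q^2>\|z-\Delta\|^2-r^2\}$, so that $a=\p(Z\in H)$. Almost everywhere, $\nabla F=2z$ on $K\cap H$ and $\nabla F=2(z-\Delta)$ on $K\setminus H$. Since $K\setminus H=(\Delta+r\B)\setminus H$, we obtain $\E[Z\one\{\|Z\|\le q\}]=(1-a)\Delta$. Subtracting this from $\E Z=\Delta$ gives \eqref{eq:id}.

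Put $e=\Delta/\|\Delta\|$ and $s=(q^2-r^2-\|\Delta\|^2)/(2r\|\Delta\|)$. Then $a=\p(\langle\xi,e\rangle>s)$, which is at least $1/2$ when $s\le0$.

Let $s>0$ and $X=\langle\xi/\|\xi\|,e\rangle$, which is independent of $\|\xi\|$. The event $\|Z\|>q$ is
\[
1-\|\xi\|^2<\frac{2\|\Delta\|}r(\langle\xi,e\rangle-s).
\]
It implies $1-\|\xi\|<2\|\Delta\|(X-s)_+/r$. As $\p(1-\|\xi\|<y)\le dy$ for $y\ge0$,
\begin{equation}\label{eq:p}
\p(\|Z\|>q)\le\frac{2d\|\Delta\|}r\,\E(X-s)_+ .
\end{equation}
On the other hand,
\[
a\stackrel{(a)}=d\,\E[(X-s)_+X]\stackrel{(b)}\ge d\,\E|X|\;\E(X-s)_+\stackrel{(c)}\ge\sqrt{d/3}\;\E(X-s)_+ .
\]
Step $(a)$ is the divergence theorem on $\B$ for the field $z\mapsto(\langle z,e\rangle-s)_+e$. Step $(b)$ uses the symmetry of $X$ and the non-negative correlation of two increasing functions of $|X|$. Step $(c)$ uses H\"older's inequality with $\E X^2=1/d$ and $\E X^4\le3/d^2$. Together with \eqref{eq:p}, this gives \eqref{eq:a}.
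\end{proof}

The upper bounds need four more lemmas.

\begin{lemma}\label{lm:geo}
Let $Z=\Delta+r\xi$, with $\xi$ uniform on $\B$ and $r>0$. Then:
(i) $\|Z\|$ has a density bounded by $d/r$;
(ii) $\p(\|Z\|>r)\le\sqrt d\,\|\Delta\|/(2r)$;
(iii) $\|\Delta\|^2/2\le\E(\|Z\|^2-r^2)_+\le\|\Delta\|^2$.
\end{lemma}
\begin{proof}
(i) The part of a sphere $\partial(q\B)$ inside $\Delta+r\B$ lies on the boundary of a convex subset of that ball. Its area is therefore at most the surface area of the ball, which is $d/r$ times the volume.

(ii) Slicing parallel to $\Delta$ bounds the probability by $(\|\Delta\|/r)\,V_{d-1}/V_d$, where $V_j$ is the volume of the $j$-dimensional unit ball. With $X$ as above, projecting the sphere onto a hyperplane gives $V_{d-1}/V_d=\frac d2\E|X|\le\sqrt d/2$.

(iii) By \eqref{eq:id} with $q=r$, the derivative of $s\mapsto\E(\|s\Delta+r\xi\|^2-r^2)_+$ is $2a_ss\|\Delta\|^2$ with $a_s\in[1/2,1]$. Integrate over $[0,1]$.
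\end{proof}

\begin{lemma}\label{lm:rate}
Let $\Gamma(\epsilon)=N(\epsilon)(1/t+\delta/\epsilon)$ for $\epsilon>0$. For $\lambda\ge1$, we have $N(\lambda\epsilon)\le N(\epsilon)/\lambda$ and $\Gamma(\lambda\epsilon)\le\Gamma(\epsilon)/\lambda$. For $\epsilon\le1$, we have $v(\epsilon)\ge\epsilon$ and $N(\epsilon)\ge1/\epsilon$. The unique root $\epsilon_*$ of $\Gamma=1$ satisfies $\min\{1,\epsilon_*^2\}\asymp\Psi_t(\delta,\rho)$, with absolute constants.
\end{lemma}
\begin{proof}
The inequalities follow from \eqref{eq:v}, since $v(\epsilon)/\epsilon$ is non-increasing. Also,
\[
\Gamma(\epsilon)=\min\Big\{\frac1{t\epsilon^2}+\frac\delta{\epsilon^3},\ \ \frac{\sqrt d}{t\epsilon}+\frac{\sqrt{d\rho}}{t\epsilon^2}+\frac{\sqrt d\,\delta}{\epsilon^2}+\frac{\sqrt{d\rho}\,\delta}{\epsilon^3}\Big\}.
\]
Each sum equals one at a point within a factor of four of the largest point where one of its terms equals one. The squares of these latter points are the terms in $\Psi_t$.
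\end{proof}

The next lemma analyzes one block with an exponential potential, in the style of \citet{hajek82}. Let $\Phi(z)=\cosh\|z\|$.

\begin{lemma}\label{lm:block}
Let $\epsilon\le1$ and $N(\epsilon)\delta\le c_3\epsilon/4$. Put $v=v(\epsilon)$ and $\kappa=\epsilon^2/v^2\le1$. Consider a block of Algorithm \ref{alg:agent} with $\epsilon_j=\epsilon$, occupying rounds $s+1,\ldots,s'$. Let $\Delta=\theta_s-\hat\theta_s$ and $\Delta'=\theta_{s'}-\hat\theta_{s'}$. If $\|\Delta\|\le2$, then $\|\Delta'\|\le2$ and
\[
\E[\Phi(\Delta'/\epsilon)\mid\F_s]\le(1-c_3\kappa)\Phi(\Delta/\epsilon)+\kappa .
\]
\end{lemma}
\begin{proof}
Condition on $\F_s$ throughout. Put $x=\|\Delta\|$, $\Delta_u=\theta_u-\hat\theta_s$ and $Z_u=\Delta_u+r_u\xi_u$. Since $c_0\le kv\le2$, every round $u$ of the block satisfies
\begin{equation}\label{eq:drift}
\|\Delta_u-\Delta\|\le2k\delta\le c_3\kappa\epsilon\le\epsilon/2 .
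\end{equation}
In particular, $\|G\|\le4$.

Call the last $k$ rounds test rounds. For a test round $u$, let $I_u$ indicate that no earlier test residual exceeded $q$. Both $q$ and $I_u$ are $\F_{u-1}$-measurable, so Lemma \ref{lm:id} gives
\begin{equation}\label{eq:EG}
\E G=\sum_{u\text{ test}}\E[I_ua_u\Delta_u],\qquad a_u\in[0,1].
\end{equation}
We claim that
\begin{equation}\label{eq:force}
\|\E G\|\le4\sqrt\kappa\ \text{ if }x<\epsilon,\qquad
\langle\E G,\Delta/x\rangle\ge c_1\sqrt\kappa\ \text{ if }x\ge\epsilon .
\end{equation}
The first bound holds because $\|\E G\|\le2k\epsilon\le4\epsilon/v$. Now let $x\ge\epsilon$. By \eqref{eq:drift}, $\langle\Delta_u,\Delta/x\rangle\ge x/2$ and $\|\Delta_u\|\le2x$. If $k=1$, then $a_u=1$ and $v\ge c_0$, so the inner product in \eqref{eq:force} is at least $\epsilon/2\ge c_0\sqrt\kappa/2\ge c_1\sqrt\kappa$.

Suppose $k\ge2$. Then $kv\le2c_0$ and $v=\sqrt d(\epsilon+\sqrt\rho)$. Hence $d\rho\le v^2$ and $d\delta\le d\epsilon^3/v\le v^2$. The vectors $\tilde Z_u=\Delta+r_s\xi_u$ are i.i.d., and $\|Z_u-\tilde Z_u\|\le\nu:=2k(\delta+\rho)$. Let $S$ be the survival function of $\|\tilde Z_u\|$. By Lemma \ref{lm:geo}(i), the variables $U_u=S(\|\tilde Z_u\|)$ are i.i.d.\ uniform on $[0,1]$. By the same bound, moving the argument of $S$ by $2\nu$ changes its value by at most
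\begin{equation}\label{eq:shift}
\frac{2\nu d}{r_-}\le\frac{8kv^2}{r_-}\le\frac{32c_0^2}{kr_-}=\frac1{8k}.
\end{equation}

For a test round $u$, define $\mathcal E_u\in\F_{u-1}$ as follows. One of the first $k-1$ rounds has its $U$-value in $[\frac1{4k},\frac3{8k}]$, and all other rounds of the block before $u$ have $U$-value above $\frac1{2k}$. Then
\[
\p(\mathcal E_u)\ge\frac{k-1}{8k}\Big(1-\frac1{2k}\Big)^{2k}\ge\frac1{64}.
\]
Let $\tilde q$ be the largest $\|\tilde Z_{u'}\|$ over the first $k-1$ rounds, so $|q-\tilde q|\le\nu$. On $\mathcal E_u$ we have $S(\tilde q)\in[\frac1{4k},\frac3{8k}]$. An earlier test residual above $q$ would have $U$-value at most $S(\tilde q-2\nu)\le\frac1{2k}$, by \eqref{eq:shift}. So $I_u=1$ on $\mathcal E_u$. On this event we also have
\[
\p(\|Z_u\|>q\mid\F_{u-1})\ge S(\tilde q+2\nu)\ge\frac1{8k}.
\]
Every term in \eqref{eq:EG} has non-negative inner product with $\Delta$, so we may restrict it to $\mathcal E_u$. Lemma \ref{lm:id} then yields
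\[
\langle\E G,\Delta/x\rangle\ge\frac k{64}\cdot\frac x2\min\Big\{\frac12,\frac{r_-}{64k\sqrt d\,x}\Big\}
=\min\Big\{\frac{kx}{256},\frac{c_1}{\sqrt d}\Big\}\ge c_1\sqrt\kappa .
\]
The last step uses $kx\ge c_0\sqrt\kappa$ and $1/\sqrt d\ge\sqrt\kappa$. This proves \eqref{eq:force}.

The final projection is onto a unit ball containing $\theta_{s'}$. It gives $\|\Delta'\|\le2$ and does not increase the error. Thus $\Phi(\Delta'/\epsilon)\le\Phi(z+w)$, where
\[
z=\Delta/\epsilon,\qquad w=(\theta_{s'}-\theta_s)/\epsilon-c_2\sqrt\kappa\,G,\qquad\|w\|\le8c_2\sqrt\kappa\le1 .
\]
Since $\nabla^2\Phi\preceq\Phi I$, and $\Phi\le e\Phi(z)$ within distance one of $z$, Taylor's theorem gives
\[
\E\Phi(z+w)\le\Phi(z)+\langle\nabla\Phi(z),\E w\rangle+96c_2^2\kappa\,\Phi(z).
\]
Here $96c_2^2=c_3$, and $\nabla\Phi(z)$ points along $z$ with norm $\sinh\|z\|\le\Phi(z)$.

If $x\ge\epsilon$, then $\sinh\|z\|\ge\frac34\Phi(z)$. By \eqref{eq:drift} and \eqref{eq:force}, the right side is at most $(1+2c_3\kappa-\frac34c_1c_2\kappa)\Phi(z)=(1-c_3\kappa)\Phi(z)$. If $x<\epsilon$, it is at most $(1+2c_3\kappa+4c_2\kappa)\Phi(z)$. This is at most $(1-c_3\kappa)\Phi(z)+\kappa$, because $\Phi(z)\le2$.
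\end{proof}

\begin{lemma}\label{lm:upper}
Let $\epsilon\le1$ and $N(\epsilon)\delta\le c_3\epsilon/4$. Algorithm \ref{alg:agent} satisfies $\|\hat\theta_t-\theta_t\|\le3$ for all $t$, and $\E\|\hat\theta_t-\theta_t\|^2\le C\epsilon^2$ for all $t\ge257N(\epsilon)/c_3$.
\end{lemma}
\begin{proof}
By Lemma \ref{lm:rate}, each $\epsilon_j$ satisfies the hypothesis of Lemma \ref{lm:block}. The first claim follows from that lemma and \eqref{eq:drift}.

Let $j_*=\lfloor\log_2(1/\epsilon)\rfloor$, and let $X_{j_*+1}\le1$ be the initial error. For $1\le j\le j_*$, let $X_j$ be the norm of the error at the end of stage $j$. Let $X_0$ be its norm after any fixed number, at least $B_0$, of blocks of stage $0$. Put $P_j=(X_j-4j\epsilon_j)_+$, so that $P_0=X_0$ and $P_{j_*+1}=0$. Iterating Lemma \ref{lm:block}, conditionally on the start of stage $j$, gives
\[
\E\,e^{X_j/\epsilon_j}\le2e^{X_{j+1}/\epsilon_j-8(j+1)}+\frac2{c_3}\le\frac4{c_3}\,e^{P_{j+1}/\epsilon_j}.
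\]
Hence $W_j=(X_j-P_{j+1})/\epsilon_j$ satisfies $\E e^{W_j}\le4/c_3$. Also $P_j\le P_{j+1}+\epsilon_j(W_j-4j)_+$. Summing over $j$, and using Minkowski's inequality with $y_+^2\le2e^y$, we get
\[
(\E X_0^2)^{1/2}\le\sum_{j\ge0}2^j\epsilon\,\big(8e^{-4j}/c_3\big)^{1/2}\le C\epsilon .
\]
Between the ends of two blocks of stage $0$, the error grows by at most $\epsilon/2$.

Finally, $B_j$ blocks of stage $j$ take at most $64(j+1)N(\epsilon_j)/c_3\le64(j+1)2^{-j}N(\epsilon)/c_3$ rounds. With the first round, these sum to at most $257N(\epsilon)/c_3$.
\end{proof}

\subsubsection*{Proof [Theorem \ref{thm:hidden}, upper bound]}
Take $\epsilon=257\epsilon_*/c_3$, so that $\Gamma(\epsilon)\le c_3/257$. If $\epsilon\le1$, Lemma \ref{lm:upper} applies at time $t$. Otherwise $\Psi_t\ge c$, and $Y_t$ has error at most one. Lemma \ref{lm:rate} completes the proof. \hfill$\square$

\subsubsection*{Proof [Theorem \ref{thm:known}, upper bound]}
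Define $N,\Gamma,\epsilon_*$ with $\rho=0$, and let $\epsilon=1000\epsilon_*$. The error of \eqref{eq:proj} never exceeds $2$, so we may assume $\epsilon\le1$. Then $t\ge1000N(\epsilon)$ and $\delta\le\epsilon/(1000N(\epsilon))\le1$.

Fix $s\ge2$ and condition on $\F_{s-1}$. Put $x=\|\theta_s-\hat\theta_{s-1}\|\le3$, $Z=Y_s-\hat\theta_{s-1}$ and $L=(\|Z\|-r_s)_+$. The projection moves a distance $L$ onto a convex set containing $\theta_s$, so $\|\hat\theta_s-\theta_s\|^2\le x^2-L^2$. Moreover,
\[
\frac{x^4}4\stackrel{(a)}\le(2r_s+x)^2\,\p(\|Z\|>r_s)\,\E L^2\stackrel{(b)}\le25\min\{1,\sqrt d\,x\}\,\E L^2 .
\]
Step $(a)$ uses Lemma \ref{lm:geo}(iii) and Cauchy--Schwarz. Step $(b)$ uses $2r_s+x\le5$ and Lemma \ref{lm:geo}(ii). Thus $\E L^2\ge\max\{x^4,x^3/\sqrt d\}/100=x^2/(100N(x))$, a convex function of $x^2$.

Let $y_s$ and $\bar x$ be the unconditional root-mean-square values of $\|\hat\theta_s-\theta_s\|$ and $x$. Then $y_s\le\bar x\le y_{s-1}+\delta$. Jensen's inequality gives $y_s\le\bar x-\bar x/(200N(\bar x))$. As $y/N(y)$ is increasing,
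\[
y_{s-1}\ge y_s+\frac{y_s}{200N(y_s)}-\delta .
\]
If $y_s>\epsilon$, then $N(y_s)\le\epsilon N(\epsilon)/y_s$. In that case $y_{s-1}\ge y_s+by_s^2$, where $b=1/(400\epsilon N(\epsilon))\le1/400$. Since $y_s\le2$, this gives $1/y_s\ge1/y_{s-1}+b/2$.

Suppose $y_t>\epsilon$. Backward induction gives $y_s>\epsilon$ for all $s\le t$. Then $1/y_t\ge(t-1)b/2\ge1/\epsilon$, a contradiction. So $y_t\le\epsilon$. \hfill$\square$

\subsection{Agents: lower bounds}\label{app:lower}

Fix $t$ and $\epsilon\in(0,1]$. For a random vector $V$ with $\|V\|\le\epsilon$, consider
\begin{equation}\label{eq:ramp}
\theta_s=\phi_sV,\qquad\phi_s=(1-(t-s)\delta/\epsilon)_+\quad(s\le t),
\end{equation}
held constant after round $t$. Its steps have length at most $\delta$, and $\theta_t=V$. The number $t'$ of rounds $1\le s\le t$ with $\phi_s>0$ is at most $\min\{t,1+\epsilon/\delta\}$. We draw $V$ and the radii independently of $(\xi_s)$. A lower bound on the average error therefore holds for some deterministic sequence $(\theta_s,r_s)$.

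The first lemma uses the volume form of Fano's argument \citep{dw13}.

\begin{lemma}\label{lm:fano}
Let $v_1=\min\{1,\sqrt d\,\epsilon\}$ and $t'\epsilon^2\le v_1/2$. If $r_s\equiv1$ and $V$ is uniform on $\epsilon\B$, then every estimator has $\E\|\hat\theta_t-V\|^2\ge e^{-8}\epsilon^2/2$.
\end{lemma}
\begin{proof}
Put $b=v_1/d\le1/d$, and let $Q$ have density proportional to $\exp(-(\|y\|^2-1)_+/b)$. Its normalizing constant, divided by the volume of $\B$, is
\[
1+d\int_1^\infty u^{d-1}e^{-(u^2-1)/b}\,\mathrm du\le1+d\int_0^\infty e^{(d-2/b)w}\,\mathrm dw\le1+db .
\]
For $\|\theta\|\le\epsilon$, Lemma \ref{lm:geo}(iii) now gives
\[
\mathrm{KL}\big(\mathrm{Unif}(\theta+\B)\,\|\,Q\big)\le db+\epsilon^2/b\le2d\epsilon^2/v_1 .
\]
Mutual information is at most the average divergence from any fixed reference law. Use $Q$ in rounds with $\phi_s>0$ and $\mathrm{Unif}(\B)$ in the others. This gives $I(V;Y_1,\ldots,Y_t)\le2t'd\epsilon^2/v_1\le d$.

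If $V$ were independent of the rewards, the event $\|\hat\theta_t-V\|\le e^{-4}\epsilon$ would have probability at most $e^{-4d}$. By data processing, its true probability $P$ satisfies $4dP-\log2\le d$. Hence $P\le1/2$.
\end{proof}

The second lemma follows the van Trees method \citep{gl95}. A uniform law has no finite Fisher information. We show that a slowly varying random radius makes the information of the whole noise sequence finite, and bound it.

\begin{lemma}\label{lm:trees}
Let $v_2=\min\{1,\sqrt{d\rho}\}$ and $t'\epsilon^2\le v_2/2$. There are laws for $V$ and for radii in $[1/2,1]$ with steps at most $\rho$ such that every estimator has $\E\|\hat\theta_t-V\|^2\ge c\epsilon^2$. Here $c$ is absolute.
\end{lemma}
\begin{proof}
\emph{The radii.} Let $\ell=\lceil1/v_2\rceil$, so that $\ell\le2/v_2$ and $d\ell^2\rho\ge1$. Let $b=1/(2d\ell)$. For $j,s\in\mathbb Z$, put $\Lambda_j(s)=(1-|s/\ell-j|)_+$. Then $\sum_j\Lambda_j(s)=1$ and $\sum_s\Lambda_j(s)=\ell$. Draw $A_j$ independently with density $\varphi(a)=(2/b)\sin^2(\pi a/b)$ on $[-b,0]$, which has Fisher information $4\pi^2/b^2$. Set
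\[
r_s=\exp\Big(\sum_jA_j\Lambda_j(s)\Big).
\]
Then $r_s\in[e^{-b},1]\subset[1/2,1]$ and $|r_{s+1}-r_s|\le b/\ell\le\rho$. Define $\eta_s=r_s\xi_s$ for all $s\in\mathbb Z$, using extra independent samples where needed. Write $U_s=\eta_s/\|\eta_s\|$.

\emph{A score for one round.} Fix $s\in[1,t]$ with $\phi_s>0$. We construct a scalar $\chi_s$, depending only on $(A_j)$ and $(\|\eta_u\|)$, such that
\begin{equation}\label{eq:score}
\E[\nabla_{\eta_s}f]=\E[f\,\chi_sU_s],\qquad\E\chi_s^2\le Cd^2\ell,
\end{equation}
for every smooth function $f$ of $\eta_1,\ldots,\eta_t$.

Choose $j$ with $\Lambda_j(s)\ge1/2$. Write $\lambda_u=\Lambda_j(u)$ and $\log r_u=o_u+\lambda_uA_j$. Condition on the other amplitudes, which fixes each $o_u$, and on all $\eta_u$ with $\lambda_u=0$. The remaining $\eta_u$ have joint density proportional to $H(M)$, where
\[
M=\max_{u:\lambda_u>0}\frac{\log\|\eta_u\|-o_u}{\lambda_u},\qquad H(x)=\int_x^\infty\varphi(a)e^{-d\ell a}\,\mathrm da .
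\]
The function $H$ is constant below $-b$ and zero above $0$. So this density is Lipschitz and compactly supported. Integration by parts gives the identity in \eqref{eq:score} with
\[
\chi_s=-\frac{H'(M)}{H(M)}\cdot\frac{\one\{\text{the maximum is attained at }s\}}{\lambda_s\|\eta_s\|}.
\]
When $\chi_s\ne0$, we have $M\ge-b$ and $\log\|\eta_s\|=o_s+\lambda_sM\ge-b$. Hence $\lambda_s\|\eta_s\|\ge1/4$.

The variables $-\log\|\xi_u\|/\lambda_u$ are independent exponentials with rates $d\lambda_u$. Therefore $M=A_j-E$, where $E$ is exponential with rate $d\ell$ and independent of $A_j$. The maximizing index is independent of $M$, and equals $s$ with probability $\lambda_s/\ell\le1/\ell$. The density of $M$ is $p_M(x)=d\ell\,e^{d\ell x}H(x)$, so
\[
-\frac{H'(M)}{H(M)}=d\ell-\frac{p_M'(M)}{p_M(M)}=d\ell-\E\Big[\frac{\varphi'(A_j)}{\varphi(A_j)}\,\Big|\,M\Big].
\]
By Jensen's inequality, its second moment is at most $d^2\ell^2+4\pi^2/b^2=(1+16\pi^2)d^2\ell^2$. Thus $\E\chi_s^2\le16(1+16\pi^2)d^2\ell$, which proves \eqref{eq:score}.

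\emph{Combining the rounds.} Let $V$ be independent of the noise, with independent coordinates of density proportional to $\cos^2(\pi\sqrt d\,x/(2\epsilon))$ on $|x|\le\epsilon/\sqrt d$. Let $S_0$ be minus the gradient of its log-density at $V$. Then $\E\|S_0\|^2=\pi^2d^2/\epsilon^2$ and $\E\langle V,S_0\rangle=d$. Put
\[
S=S_0-\sum_{s\le t:\,\phi_s>0}\phi_s\chi_sU_s,
\]
where the sum is over rounds $s\ge1$. The directions $U_s$ are independent and centered, and they are independent of $V$, the amplitudes and the norms. All cross terms therefore vanish, and
\[
\E\langle V,S\rangle=d,\qquad\E\|S\|^2\le\pi^2d^2/\epsilon^2+Ct'd^2\ell\le C'd^2/\epsilon^2 .
\]
Let $F$ be a smooth, compactly supported, $\R^d$-valued function of the rewards $Y_s=\phi_sV+\eta_s$. Integration by parts in $V$ gives $\E\langle F,S_0\rangle=\sum_s\phi_s\E\,\mathrm{div}_{Y_s}F$. By \eqref{eq:score}, it follows that $\E\langle F,S\rangle=0$. Such functions are dense in $L^2$, so the same holds for any square-integrable estimator. Hence $\E\langle V-\hat\theta_t,S\rangle=d$, and Cauchy--Schwarz gives $\E\|V-\hat\theta_t\|^2\ge\epsilon^2/C'$.
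\end{proof}

\subsubsection*{Proof [Theorems \ref{thm:hidden} and \ref{thm:known}, lower bounds]}
Take $\epsilon=\min\{1,\epsilon_*\}/12$. By Lemma \ref{lm:rate}, $\Gamma(\epsilon)\ge12$ and $N(\epsilon)\ge12$. The first inequality gives $\min\{t,\epsilon/\delta\}\le N(\epsilon)/6$, so $t'\le N(\epsilon)/4$. Thus
\[
t'\epsilon^2\le v(\epsilon)/4\le(v_1+v_2)/4\le\max\{v_1,v_2\}/2 .
\]
One of Lemmas \ref{lm:fano} and \ref{lm:trees} applies, and the error is at least $c\epsilon^2\asymp\Psi_t(\delta,\rho)$. When $\rho=0$, the one that applies is Lemma \ref{lm:fano}, whose radius is known. This proves the lower bound in Theorem \ref{thm:known}. \hfill$\square$

\subsection{Arbiter}\label{app:cml}

\begin{proof}[Proof of Lemma \ref{lm:cml}]
Let $\F_{t-1}$ contain everything generated before the agent's noise $\xi_t$ is drawn. Each model step is $\alpha$ times a convex combination of gradients, which gives $\delta$. Induction in \eqref{eq:omega} gives $\|\omega_t\|_\infty\le M_m/\lambda_\omega$, so $\|\omega_{t+1}-\omega_t\|_\infty\le2\beta M_m$. Since $\|\nabla_\omega h_\omega(i)\|_1=2h_\omega(i)(1-h_\omega(i))\le1/2$, we obtain $\rho$. Finally, $h_{\omega_t}(i)\le h_+:=(1+(n-1)e^{-2M_m/\lambda_\omega})^{-1}<1$. We may take $r_-=\min\{1/2,1-g(h_+)\}>0$.
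\end{proof}

\subsubsection*{Proof [Corollary \ref{cor:cml}]}
For $\delta\asymp T^{-3/5}$, $\rho\asymp T^{-2/5}$ and $t\ge T/2$, we have
\begin{equation}\label{eq:eT}
\Psi_t(\delta,\rho)\asymp\min\{\delta^{2/3},\sqrt d\,\delta+(d\rho\delta^2)^{1/3}\}\asymp e_T .
\end{equation}
Indeed, $d^{1/3}T^{-8/15}$ dominates the last sum in $\Psi_t$ when $d\le T^{2/5}$, and it exceeds $T^{-2/5}$ otherwise.

(a) Choose $\epsilon$ with $N(\epsilon)\delta=c_3\epsilon/4$. As in Lemma \ref{lm:rate}, $\epsilon^2\asymp e_T$, so $\epsilon\le1$ for large $T$. By Lemmas \ref{lm:cml} and \ref{lm:upper}, the mean squared error is at most $9$ in the first $C\epsilon/\delta$ rounds and at most $C\epsilon^2$ afterwards. The early rounds add at most $C\epsilon T^{-2/5}$ to the average. This is $O(\epsilon^2)$, since $\epsilon\ge cT^{-4/15}$.

(b) We have $\|\theta_{t+1}-\theta_{t,k}\|\le\delta=O(\sqrt{e_T})$ for all $t,k$. Now apply (a), the Lipschitz bound on $\nabla J$, and Minkowski's inequality.

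(c) Let data points be $(x,y)\in\B\times[-1,1]$, with $l_\theta(x,y)=-\langle\theta,x\rangle$ and $m_\theta(x,y)=y$. Let $\theta_0=0$. Agent 1 holds only copies of $(0,0)$, and in round $s$ agent 2 shares copies of $(x_s,y_s)$. Then $\omega_s(1)=0$. With $u_s=\omega_s(2)$,
\[
u_{s+1}=(1-\beta\lambda_\omega)u_s-\beta y_s,\qquad\theta_{s+1}=\theta_s+\alpha h_{\omega_s}(2)x_s .
\]
By choosing $y_s$, we can realize any sequence with $u_0=0$, $|u_s|\le1$ and steps at most $\beta/2$. Then $h_{\omega_s}(2)\ge1/4$, so by choosing $x_s$ we can realize any model path from $0$ with steps at most $\alpha/4$. Agent 1's radius is $1-g(1/(1+e^{u_s}))$. This function of $u_s$ has a continuous positive derivative on $[-1,1]$. Hence we can realize any radius sequence that starts at $r^\circ=1-g(1/2)$, stays within a constant $c'$ of it, and has steps at most $c'\beta$.

Take the sequences of Appendix \ref{app:lower} with $\delta=\alpha/4$ and $\rho=c'\beta$, and multiply both models and radii by $r^\circ$. For large $T$, we have $t>\epsilon/\delta+\ell$, so \eqref{eq:ramp} gives $\phi_s=0$ for $0\le s\le\ell$. In particular $\theta_0=0$. The amplitude $A_0$ is then only ever conditioned on in Lemma \ref{lm:trees}, so we may set it to zero. The radii now start at $r^\circ$ and stay within $b\le\sqrt\rho/2\le c'$ of it. All these sequences are therefore realizable. The error is at least $c(r^\circ)^2\Psi_t(\delta,\rho)$, and \eqref{eq:eT} completes the proof. \hfill$\square$

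\subsubsection*{Proof [Theorem \ref{thm:arbiter}]}
At any time, at most two of the $\psi_j$ are non-zero. They have opposite parity, and their squares sum to one. Also $\sum_uw_u(r)^2=r^2$. Hence $\|\eta_t\|=\zeta r_t$. By rotation invariance of the orthonormal family, the direction of $\eta_t$ is uniform and independent of $\zeta$. So $\eta_t$ is uniform on $r_t\B$.

Let $j_0=\lfloor t/\tau\rfloor\ge1$ and $b=\tau\delta/\pi$. Draw $V_{j_0},V_{j_0+1}$ uniformly from $b\B$, independently of each other and of the arbiter's randomness. Set
\[
\theta_s=\psi_{j_0}(s)V_{j_0}+\psi_{j_0+1}(s)V_{j_0+1}.
\]
Then $\theta_0=0$. Each $\psi_j$ is $\pi/(2\tau)$-Lipschitz, so the steps have length at most $\delta$.

Fix $j\in\{j_0,j_0+1\}$ and a level $u$ with $z_u\le\bar r_t^2$. Write $e=e_{u,\,j\bmod2}$, $\sigma=\sigma_{u,j}$ and $w=\sqrt{z_u-z_{u-1}}$. Note that $w^2\le2/D\le5/d$. If $1\le s\le t$ and $\psi_j(s)\ne0$, then $s>t-2\tau$, so $w_u(r_s)=w$.

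Condition on all the randomness except $V_j$ and $\sigma$. The rewards up to round $t$ are then functions of the single vector
\[
O=V_j+\zeta w\sigma e .
\]
Whenever $O$ lies in both balls $\pm\zeta we+b\B$, the sign $\sigma$ is conditionally uniform. By Lemma \ref{lm:geo}(ii), this has probability at least $1-\sqrt d\,w/b\ge1-8/(\tau\delta)$. Now
\[
\langle\hat\theta_t-\theta_t,e\rangle=\langle\hat\theta_t-Y_t,e\rangle+\zeta w\psi_j(t)\sigma,
\]
and the first term on the right is a function of $O$. Removing the conditioning and using $\E\zeta^2=d/(d+2)$, we obtain
\[
\E\langle\hat\theta_t-\theta_t,e\rangle^2\ge\Big(1-\frac8{\tau\delta}\Big)\frac d{d+2}(z_u-z_{u-1})\psi_j(t)^2 .
\]
The vectors $e$ for different pairs $(u,j)$ are orthonormal. Summing gives
\[
\E\|\hat\theta_t-\theta_t\|^2\ge\Big(1-\frac8{\tau\delta}\Big)\frac d{d+2}\,z^*,
\]
where $z^*$ is the largest level not exceeding $\bar r_t^2$. We have $z^*\ge\bar r_t^2-2/D\ge\bar r_t^2-5/d$. If $2/D\le r_-^2/2$, the first of these bounds gives $z^*\ge r_-^2/2$. Otherwise $z^*\ge z_1\ge r_-^2/4$. The resulting bound holds on average over $V_{j_0},V_{j_0+1}$, and so it holds for some fixed choice of them. \hfill$\square$

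\end{document}
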